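\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\B}{\mathbf B}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}

\title{Approximating the maximum feasible subsystem\\ with Gaussian rows and an arbitrary right-hand side}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximum feasible subsystem problem with respect to a set $C\subseteq\R^n$, with $m=\lfloor n^\gamma\rfloor$ constraints that are each a union of $q$ halfspaces, for fixed $q$ and $\gamma$. The normals are independent Gaussian vectors rounded to rationals. The right-hand sides and $C$ are chosen by an adversary who knows the normals. When $C$ is a polyhedron, we give a polynomial-time algorithm whose output, with high probability, violates at most $(\rho+\varepsilon)\OPT+o(m)$ constraints, where $\OPT$ is the minimum. The constant $\rho$ comes from a moment problem. It is finite for large $\gamma$ and tends to $2^q$. For halfspaces one can take $\rho=6$ when $\gamma>2$, $\rho=30/7$ when $\gamma>4$, and so on. Unless ${\rm NP}\subseteq{\rm BPP}$, no ratio below $2^q$ is attainable over polytopes for any $\gamma>1$. For halfspaces and every $\gamma>1$ that is not an even integer, we prove lower bounds against low-degree tests and statistical query algorithms that match our ratios and exclude every constant when $\gamma<2$. When $C$ is $\R^n$ or the set of sparse vectors in a box, we attain $\OPT+\varepsilon m$ in polynomial time, provided $\gamma$ is large in terms of $q$ and $\varepsilon$.
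\end{abstract}

\section{Introduction}

Fix an integer $q\ge1$. Given matrices $A_1,\dots,A_m\in\R^{q\times n}$ with rows $a_{ir}$, vectors $b_1,\dots,b_m\in\R^q$ and a nonempty closed set $C\subseteq\R^n$, put
\begin{equation}\label{problem}
D_i:=\bigcup_{r=1}^q\{x:\inner{a_{ir}}{x}\le b_{ir}\},\qquad
\Phi_0(x):=\#\{i:x\notin D_i\},\qquad \OPT:=\min_{x\in C}\Phi_0(x).
\end{equation}
Then $m-\OPT$ is the size of a \emph{maximum feasible subsystem with respect to $C$}, in the terminology of Ye and Pong \cite{YP}. The worst case is hard even for $q=1$ and $C=\R^n$. Approximating $\OPT$ within any constant factor is NP-hard \cite{ABSS,AK98}. The trivial factor $2$ for $m-\OPT$ \cite{AK95} cannot be improved unless ${\rm P}={\rm NP}$, even on nearly feasible systems \cite{FGKP,GR}. Ye and Pong minimize continuous approximations of $\Phi_0$ and prove convergence to stationary points. Their method finds large subsystems in experiments with Gaussian rows, $q\in\{1,2\}$ and $C$ the set of sparse vectors in a box, but it comes with no bound relative to the optimum. This raises the question of how well \eqref{problem} can be approximated when the rows are Gaussian and nothing is assumed about $b$.

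Earlier results for Gaussian data concern different problems. For systems of \emph{equations}, a vector satisfying a large enough fraction can be recovered exactly \cite{CT,DMT}, and list decoding handles a minority of independently drawn correct equations \cite{KKK}. Computational lower bounds for regression with Gaussian rows and corrupted responses appear in \cite{DGKPX}. Inequalities, however, need not identify any vector. In agnostic learning of Gaussian halfspaces the adversary chooses a \emph{sign} for each row. There one can attain a small additive error \cite{KKMS,DKKTZ}, also for functions of several halfspaces \cite{TV}, and a ratio $1+\varepsilon$ up to such an error in the homogeneous case \cite{Daniely,DKKTZ}. In \eqref{problem} the adversary chooses real offsets, which can create competing solutions at arbitrarily many locations and scales. The correction procedure of \cite{AVZ} applies to random inequalities, but it starts from a point whose total squared violation is small. We know of no earlier constant-factor guarantee for $\OPT$ with arbitrary $b$.

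In this paper we show that the answer is governed by the constants
\begin{equation}\label{rho}
\begin{gathered}
\pi_{q,k}:=\inf\{\PP(Y\ge0):\ Y\in\R^q\text{ has the moments of }N(0,I_q)\text{ up to order }k\},\\
\rho_{q,k}:=1/\pi_{q,k}\in[2^q,\infty].
\end{gathered}
\end{equation}
Let $m=\lfloor n^\gamma\rfloor$, and let $\ell<\gamma$ be a positive integer with $\rho_{q,2\ell}<\infty$. With high probability over the rows, our algorithm works simultaneously for all rational $b$ and all rational polyhedra $C$. It returns in polynomial time an $x\in C$ with
\[
\Phi_0(x)\le(\rho_{q,2\ell}+\varepsilon)\OPT+o(m);
\]
see Theorem~\ref{thm:main} and Corollary~\ref{cor:main}. The ratios decrease to $2^q$ as $\ell\to\infty$, and this limit is optimal unless ${\rm NP}\subseteq{\rm BPP}$ (Theorem~\ref{thm:np}). For halfspaces we compute every ratio:
\[
\begin{array}{c|ccccc}
\gamma&(1,2)&(2,4)&(4,6)&(6,8)&(2j,2j+2)\\\hline
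\text{ratio}&\infty&6&30/7&70/19&2\big/\big(1-\frac{(2j)!!}{(2j+1)!!}\big)
\end{array}
\]
Each entry is matched, already for $C=\R^n$, by lower bounds against low-degree tests and statistical query algorithms (Corollary~\ref{cor:stair}). When $C$ is $\R^n$, $\{0,1\}^n$ or the sparse box of \cite{YP}, we also attain $\OPT+\varepsilon m$ in polynomial time once $\gamma$ is large in terms of $q$ and $\varepsilon$ (Theorem~\ref{thm:ptas}).

The algorithm rests on the following observation. Suppose that $x$ violates the constraints in a set $S$ and that $z$ is optimal. Then $z$ violates every $i\in S$ with $A_i(z-x)\ge0$. So either $x$ is a good approximation, or some low-order moment of the rows in $S$ is non-Gaussian in the direction $z-x$. We show that all such directions correlate with a short computable list, simultaneously for all large sets $S$. We branch over this list, and a packing bound keeps the search from growing as the scale decreases. The extraction of relevant directions from Hermite coefficients goes back at least to \cite{DKKTZ}, and conditional moments are used for real labels in \cite{DIKR}. The packing bound adapts the anticoncentration argument for short lists in \cite{KKK}.

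The results have three limitations. The additive term of the polynomial-time algorithm is $m\exp(-(\log m)^{c})$, and we reduce it to $m^{1-c}$ only in quasi-polynomial time. The lower bounds above $2^q$ hold in restricted models of computation. Finally, our constants are large, and our guarantees do not cover the density $m=5n$ tested in \cite{YP}.

Section~\ref{sec2} contains notation and the analysis of \eqref{rho}. The search is described in Section~\ref{sec3}, and its directions are constructed in Section~\ref{sec4}. The guarantees are proved in Section~\ref{sec5} and the lower bounds in Section~\ref{sec6}.

\section{Notation and preliminaries}\label{sec2}

We write $\|\cdot\|$ for the Euclidean norm, $\B(x,\sigma)$ for a closed ball and $P_C$ for the projection onto a closed convex set $C$. Inequalities between vectors are componentwise, and $\one$ is the vector of ones. Thus $\Phi_0(x)=\#V(x)$, where $V(x):=\{i:A_ix>b_i\}$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_\op$ and $\|\cdot\|_*$. Throughout, $G$ is a standard Gaussian vector in $\R^q$. The letter $K$ denotes constants that depend only on the parameters declared fixed.

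We call $A=(A_1,\dots,A_m)$ a \emph{Gaussian array} if its entries are rationals within $m^{-3}$ of independent standard Gaussian variables. Probabilities refer to these variables, and $m\ge3$. Running times are measured in the Turing model. For rational data, the following take polynomial time: projection onto a polyhedron \cite{KTK}, finding the nearest fraction with a bounded denominator \cite{GLS}, and approximating a singular value decomposition to a given number of bits \cite{PC}.

We use three standard inequalities.
\begin{enumerate}[(F1)]
\item If $Y$ is a polynomial of degree $t$ in Gaussian variables and $p\ge2$, then $\|Y\|_{L^p}\le(p-1)^{t/2}\|Y\|_{L^2}$ \cite[Chapter 5]{Janson}.
\item Let $Z_i$ be i.i.d.\ integrable random vectors, $\epsilon_i$ independent random signs, $\mathcal X$ a compact set and $\psi$ a $1$-Lipschitz function. Symmetrization and contraction \cite[Chapters 4 and 6]{LT} give
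\[
\E\sup_{X\in\mathcal X}\sum_i\big[\psi(\inner{Z_i}X)-\E\psi(\inner{Z_i}X)\big]\le2\,\E\sup_{X\in\mathcal X}\Big\langle\sum_i\epsilon_iZ_i,X\Big\rangle .
\]
\item Let $Z=\sum_iZ_i$ be a sum of independent centered $d_1\times d_2$ matrices. Put $v:=\max\{\|\E ZZ^T\|_\op,\|\E Z^TZ\|_\op\}$ and $l:=\log(d_1+d_2)$. Then, with an absolute constant $K$ \cite{Tropp},
\[
\E\|Z\|_\op\le K\sqrt{vl}+Kl\,\big(\E\max_i\|Z_i\|_\op^2\big)^{1/2}.
\]
\end{enumerate}

Let $\He_t$ be the monic Hermite polynomial of degree $t$ for the standard Gaussian weight. For a multi-index $\alpha$, put $\He_\alpha(y):=\prod_r\He_{\alpha_r}(y_r)$.

\begin{definition}
A probability law $\nu$ on $\R^q$ with finite moments of order $k$ is \emph{$(k,\kappa)$-matching} if $|\int\He_\alpha\,d\nu|\le\kappa$ for $1\le|\alpha|\le k$. It is \emph{$k$-matching} if this holds with $\kappa=0$.
\end{definition}

The $k$-matching laws are those appearing in \eqref{rho}. The next lemma allows us to work with approximate moments.

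\begin{lemma}[Repairing moments]\label{lem:repair}
For all $q$, $k$ and $\varepsilon\in(0,1)$ there is $\kappa\in(0,1)$ with the following property. For each $(k,\kappa)$-matching $\nu$ there is a law $\nu'$ with a bounded, compactly supported density such that $(1-\varepsilon)\nu+\varepsilon\nu'$ is $k$-matching. In particular, $\nu(\R^q_+)\ge\pi_{q,k}-\varepsilon$.
\end{lemma}
\begin{proof}
The vectors $(\int\He_\alpha\,d\nu')_{1\le|\alpha|\le k}$, over all $\nu'$ with bounded, compactly supported densities, form a convex set. Suppose that $0$ is not in its interior. Separation gives a nonzero polynomial $p=\sum_{1\le|\alpha|\le k}c_\alpha\He_\alpha$ with $\int p\,d\nu'\ge0$ for all such $\nu'$. Then $p\ge0$ everywhere, which contradicts $\E p(G)=0$. So the set contains the cube of radius $\kappa/\varepsilon$ about $0$ for some $\kappa$, and the first claim follows. The second follows from $\pi_{q,k}\le(1-\varepsilon)\nu(\R^q_+)+\varepsilon$.
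\end{proof}

\begin{lemma}\label{lem:cdf}
For all $q$ and $\varepsilon>0$ there are $\ell\ge1$ and $\kappa\in(0,1)$ such that every $(2\ell,\kappa)$-matching $\nu$ satisfies $|\nu\{y:y>c\}-\PP(G>c)|\le\varepsilon$ for all $c\in[-\infty,\infty]^q$. Consequently $\rho_{q,k}\downarrow2^q$ as $k\to\infty$.
\end{lemma}
\begin{proof}
Otherwise there are $(2\ell,\frac1{2\ell})$-matching laws $\nu_\ell$, $\ell=1,2,\dots$, that all violate the bound. Each of their moments converges to that of $G$, so they converge weakly to $N(0,I_q)$. The limit has a continuous distribution function, so the probabilities of orthants converge uniformly, a contradiction. It follows that $\liminf_k\pi_{q,k}\ge2^{-q}$. Moreover, $\pi_{q,k}$ is nondecreasing in $k$ and at most $\PP(G\ge0)=2^{-q}$.
\end{proof}

For $q=1$ the constants follow from the classical argument of Chebyshev, Markov and Stieltjes \cite[Section 3.41]{Szego}.

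\begin{proposition}\label{prop:values}
Let $j\ge0$ and $\lambda_j:=(2j)!!/(2j+1)!!$. Then $\pi_{1,k}=(1-\lambda_j)/2$ for $4j\le k\le4j+3$.
\end{proposition}
\begin{proof}
Let $\nu_0$ be the Gauss quadrature rule on the zeros $y_{-j}<\dots<y_0=0<\dots<y_j$ of $\He_{2j+1}$. It is a symmetric $(4j+1)$-matching law. Its mass at $0$ is $(2j+1)!/((2j+1)\He_{2j}(0))^2=\lambda_j$.

For the lower bound we may assume $j\ge1$. Let $p$ be the polynomial of degree at most $4j$ with $p(y_i)=0$ for $i\le0$, $p(y_i)=1$ for $i>0$, and $p'(y_i)=0$ for $i\ne0$. By Rolle's theorem, $p'$ also vanishes in each of the $2j-1$ gaps between nodes other than $(y_0,y_1)$. These $4j-1$ zeros are therefore all its zeros, and they are simple. Since $p$ increases on $(y_0,y_1)$, its local maxima are exactly the nonzero nodes. Hence $p\le0$ on $(-\infty,0]$ and $p\le1$ everywhere. Every $4j$-matching $\nu$ thus satisfies $\nu(\R_+)\ge\int p\,d\nu=\int p\,d\nu_0=(1-\lambda_j)/2$.

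For the upper bound, note that $\int\He_{2j+1}^2\,d\nu_0=0$. So the moment of order $4j+2$ of $\nu_0$ falls short of the Gaussian one by $(2j+1)!$. Mix $\nu_0$ with the uniform law on $\{\pm u\}$, giving the latter weight $(2j+1)!/u^{4j+2}$. As $u\to\infty$, all moments up to order $4j+3$ tend to the Gaussian ones; the odd ones vanish. Translating each mixture slightly to the left yields, for any $\kappa>0$, a $(4j+3,\kappa)$-matching law with mass at most $(1-\lambda_j)/2+\kappa$ on $\R_+$. Now apply Lemma~\ref{lem:repair}.
\end{proof}

\section{A branch-and-prune framework}\label{sec3}

This section describes a deterministic search that takes a rule for choosing directions as a parameter. For a rational $\delta\in(0,1)$, put
\[
\tau:=\frac{\delta^2}{400q^2},\qquad M:=\big\lceil12\sqrt{q/\delta}\,\big\rceil,\qquad\Lambda:=\frac{2M}\tau .
\]

\begin{definition}
The array $A$ is \emph{$\delta$-spread} if every unit vector $h$ satisfies
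\begin{equation}\label{spread}
\sum_{i=1}^m\|A_ih\|^2\le9qm\qquad\text{and}\qquad\#\{(i,r):|\inner{a_{ir}}h|\le\tau\}\le\frac{\delta^2m}{16q}.
\end{equation}
\end{definition}

A \emph{node} is a pair $(x,\sigma)$ with center $x\in\R^n$ and radius $\sigma>0$. A row $(i,r)$ is \emph{tight} at this node if $|\inner{a_{ir}}x-b_{ir}|\le M\sigma$. The node is \emph{crowded} if at least $\delta m/2$ rows are tight. We first show that only crowded nodes need to be refined, and that few of them are far apart.

\begin{lemma}\label{lem:crowd}
Let $A$ be $\delta$-spread and let $b$ be arbitrary.
\begin{enumerate}[\rm(a)]
\item If $(x,\sigma)$ is not crowded, then $|\Phi_0(y)-\Phi_0(z)|\le\delta m$ for all $y,z\in\B(x,2\sigma)$.
\item A family of crowded nodes of radius $\sigma$ whose centers are more than $\Lambda\sigma$ apart has at most $5q/\delta$ members.
\end{enumerate}
\end{lemma}
\begin{proof}
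(a) By \eqref{spread}, at most $36qm/M^2\le\delta m/4$ rows have $|\inner{a_{ir}}{y-x}|>M\sigma$. The same holds for $z$. Fewer than $\delta m/2$ rows are tight. The residual of every other row has the same strict sign at $x$, $y$ and $z$.

(b) A row that is tight at two of the nodes, with centers $x$ and $x'$, satisfies $|\inner{a_{ir}}{x-x'}|\le2M\sigma<\tau\|x-x'\|$. So two nodes share at most $\delta^2m/(16q)$ tight rows. Suppose there are $p=\lceil4q/\delta\rceil$ nodes, and put $s:=p\delta/q\in[4,5]$. The number of rows tight at one or more of them is at least
\[
p\,\frac{\delta m}2-\frac{p^2}2\cdot\frac{\delta^2m}{16q}=\Big(\frac s2-\frac{s^2}{32}\Big)qm>qm,
\]
which is impossible.
\end{proof}

A \emph{direction rule of size $d$} assigns to each node a set $U(x,\sigma)$ of at most $d$ rational vectors of norm at most $1$.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1.} Branch and prune.

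\smallskip
\textbf{Step 0.} Take a nonempty rational polyhedron $C'$, a direction rule of size $d\ge1$, rationals $\delta,\theta\in(0,1)$ and an integer $E\ge1$. Put $\mu:=1-\theta^2/16$, and let $J$ be the least integer with $\mu^J\le1/(2\Lambda+2)$. Set $X_0:=\{P_{C'}(0)\}$, $\sigma_0:=2^E$ and $j:=0$.

\smallskip
\textbf{Step 1.} From each node $(x,\sigma_j)$ with $x\in X_j$, grow a tree of depth $J$. The children of a node $(x,\sigma)$ are $(x,\mu\sigma)$ and the nodes
\[
\big(P_{C'}(\tilde x),\mu\sigma\big),\qquad\tilde x=x\pm\tfrac12\theta\sigma u\ \text{ rounded},\quad u\in U(x,\sigma).
\]
The rounding is to a dyadic grid of mesh between $\theta^2\sigma/(32n)$ and $\theta^2\sigma/(16n)$.

\smallskip
\textbf{Step 2.} Among the centers of the crowded leaves, choose a maximal subset $X_{j+1}$ whose points are more than $\Lambda\mu^J\sigma_j$ apart. Set $\sigma_{j+1}:=\sigma_j/2$ and $j\leftarrow j+1$. If $j<3E+2$, return to Step 1.
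}}
\medskip

Call $z$ \emph{$E$-bounded} if $\|z\|\le2^E$ and its coordinates are fractions with denominators at most $2^E$. Let $[x]_E$ be obtained by replacing each coordinate of $x$ with a nearest fraction of denominator at most $2^E$.

\begin{proposition}[Outcome of the search]\label{prop:search}
Let $A$ be $\delta$-spread. Algorithm 1 visits at most $(3E+2)(5q/\delta)(2d+1)^{J+1}$ nodes. For every $E$-bounded $z\in C'$, it visits a node $(x,\sigma)$ with $x\in C'$ and $\|z-x\|\le\sigma$ for which one of the following holds:
\begin{enumerate}[\rm(a)]
\item $\|z-x\|\ge\sigma/2$, and $|\inner u{z-x}|\le\theta\|z-x\|$ for all $u\in U(x,\sigma)$;
\item the node is not crowded;
\item $[x]_E=z$.
\end{enumerate}
\end{proposition}
\begin{proof}
The count follows from Lemma~\ref{lem:crowd}(b). Say that a node \emph{covers} $z$ if $\|z-x\|\le\sigma$, and suppose that no visited covering node satisfies (a) or (b).

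We claim that each covering node other than a leaf has a covering child. If $\|z-x\|<\sigma/2$, take $(x,\mu\sigma)$. Otherwise, since (a) fails, some $u\in\pm U(x,\sigma)$ has $\inner u{z-x}>\theta\sigma/2$. Then
\[
\|x+\tfrac12\theta\sigma u-z\|^2\le\sigma^2-\tfrac12\theta^2\sigma^2+\tfrac14\theta^2\sigma^2\le(1-\theta^2/8)^2\sigma^2 .
\]
Rounding adds at most $\theta^2\sigma/16$ to the distance from $z$, and $P_{C'}$ does not increase it. This proves the claim.

Suppose that $X_j$ has a point within $\sigma_j$ of $z$, as is true for $j=0$. By the claim, some leaf covers $z$, and this leaf is crowded. By maximality, $X_{j+1}$ has a point within $(\Lambda+1)\mu^J\sigma_j\le\sigma_{j+1}$ of $z$. Thus the last round has a covering leaf of radius at most $2^{-2E-2}$. Distinct fractions with denominators at most $2^E$ differ by at least $2^{-2E}$, so this leaf satisfies (c).
\end{proof}

Encoding lengths do not accumulate during the search. Each center is the projection of a grid point and lies within $(3E+2)J2^E$ of $P_{C'}(0)$. Each radius has the form $\mu^i2^{E-j}$. Apart from the evaluation of the direction rule, the running time is therefore polynomial in the input length and the number of nodes.

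\section{Search directions from Hermite tensors}\label{sec4}

In this section $q$, $\ell\ge1$ and $\kappa\in(0,1)$ are fixed. Since $b$ is adversarial, the set $V(x)$ can be any set of indices. We therefore need a statement about all large index sets at once.

Let $W\in\R^{q\times n}$ have rows $w_r$, and let $|\alpha|=t\le2\ell$. With independent standard Gaussian vectors $g_r\in\R^n$, define the real tensor
\[
H_\alpha(W):=\E\bigotimes_{r=1}^q\big(w_r+\sqrt{-1}\,g_r\big)^{\otimes\alpha_r}\in(\R^n)^{\otimes t}.
\]
The identity $\He_t(y)=\E(y+\sqrt{-1}\,g)^t$ for $g\sim N(0,1)$ gives
\begin{equation}\label{ridge}
\inner{H_\alpha(W)}{h^{\otimes t}}=\He_\alpha(Wh)\qquad\text{whenever }\|h\|=1 .
\end{equation}
It also shows that each entry of $H_\alpha(W)$ is a Hermite polynomial $\He_\beta$ in the $qn$ entries of $W$. Each $\beta$ that occurs does so in $\alpha!/\beta!$ entries. For standard Gaussian $W$ these polynomials are orthogonal with squared norms $\beta!$. The Cauchy--Schwarz inequality then gives
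\begin{equation}\label{bessel}
\E\inner{H_\alpha(W)}X^2\le\alpha!\,\|X\|_F^2\le(2\ell)!\,\|X\|_F^2 .
\end{equation}
Directly from the definition, we also have
\begin{equation}\label{size}
\begin{aligned}
\|H_\alpha(W)\|_F&\le K(\|W\|_F+\sqrt n)^t,\\
\|H_\alpha(W)-H_\alpha(W')\|_F&\le K(\|W\|_F+\|W'\|_F+\sqrt n)^{t-1}\|W-W'\|_F .
\end{aligned}
\end{equation}
The operator and nuclear norms of a tensor of order $t$ refer to its arrangement as an $n^{\lceil t/2\rceil}\times n^{\lfloor t/2\rfloor}$ matrix. Put
\[
T_\alpha(S):=\frac1{\#S}\sum_{i\in S}H_\alpha(A_i),\qquad L:=\log(8/\delta),\qquad\Gamma:=2e\sqrt{(2\ell)!}\,L^\ell .
\]

\begin{definition}
The array $A$ is \emph{$(\ell,\kappa,\delta)$-regular} if it is $\delta$-spread and, whenever $\#S\ge\delta m$ and $1\le|\alpha|\le2\ell$, there is a decomposition
\begin{equation}\label{decomp}
T_\alpha(S)=T'+T'',\qquad\|T'\|_F\le\Gamma,\qquad\|T''\|_\op\le\kappa/4 .
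\end{equation}
\end{definition}

Let $\theta_0$ be a power of $2$ in $[\kappa/(16\Gamma),\kappa/(8\Gamma)]$. Write $\nu_{S,h}$ for the law of $A_ih$ when $i$ is uniform in $S$.

\begin{lemma}[Short lists of directions]\label{lem:dir}
Let $A$ be rational and $(\ell,\kappa,\delta)$-regular, and let $\#S\ge\delta m$. One can compute in polynomial time a set $U(S)$ of at most $KL^{2\ell}$ rational vectors of norm at most $1$ with the following property. If $\|h\|=1$ and $|\inner uh|\le\theta_0$ for all $u\in U(S)$, then $\nu_{S,h}$ is $(2\ell,\kappa)$-matching.
\end{lemma}
\begin{proof}
Fix $\alpha$, and put $t:=|\alpha|$ and $T:=T_\alpha(S)$. Replace each singular value $s$ of $T$ by $\max\{s-\kappa/4,0\}$. By \eqref{decomp} and Weyl's inequality, the result has Frobenius norm at most $\Gamma$. Compute a rational $T_1$ within $\kappa/8$ of it in Frobenius norm. Then $\|T_1\|_F\le2\Gamma$ and $\|T-T_1\|_\op\le3\kappa/8$.

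Now arrange $T_1$ as an $n\times n^{t-1}$ matrix, with singular value decomposition $\sum_js_ju_jv_j^T$. For each $j$ with $s_j>\kappa/4$, put into $U(S)$ a rational vector of norm at most $1$ within $\theta_0/2$ of $u_j$. This adds at most $64\Gamma^2/\kappa^2$ vectors for each $\alpha$. If $h$ is as in the statement, then $|\inner{u_j}h|\le3\theta_0/2$ for these $j$. Hence
\[
|\inner{T_1}{h^{\otimes t}}|\le\Big(\sum_js_j^2\inner{u_j}h^2\Big)^{1/2}\le\frac\kappa4+2\Gamma\cdot\frac{3\theta_0}2\le\frac{5\kappa}8 .
\]
Since $\|h^{\otimes t}\|_*=1$, identity \eqref{ridge} gives $|\int\He_\alpha\,d\nu_{S,h}|=|\inner T{h^{\otimes t}}|\le\kappa$.
\end{proof}

The tensors have up to $n^{2\ell}$ entries, yet about $n^\ell$ constraints suffice for regularity. The proof uses duality to avoid a union bound over the sets $S$.

\begin{theorem}[Gaussian arrays are regular]\label{thm:regular}
There is $K_0=K_0(q,\ell,\kappa)$ such that, for $m\le2^n$, a Gaussian array is $(\ell,\kappa,\delta)$-regular with probability at least $1-K_0\sqrt{n^\ell\log m/(\delta^2m)}$.
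\end{theorem}
\begin{proof}
We may assume $\delta^2m\ge K_0^2n^\ell\log m$ with $K_0$ large, since the claim is empty otherwise. Let $W_i$ be the standard Gaussian matrices that the $A_i$ approximate, with rows $w_{ir}$. Gaussian concentration and $m\le2^n$ give $\E\max_i\|W_i\|_F^{4\ell}\le Kn^{2\ell}$. They also show that, outside an event of probability $K/m$, we have $\max_i\|W_i\|_F\le K\sqrt n\le m$ and the $qm\times n$ matrix of all the $w_{ir}$ has operator norm at most $2\sqrt{qm}$. The latter implies the first bound in \eqref{spread}.

For the second bound, take an $m^{-3}$-net of the unit sphere with at most $(3m^3)^n$ points. If $|\inner{a_{ir}}h|\le\tau$, then the net point $v$ nearest to $h$ satisfies $|\inner{w_{ir}}v|\le\tau+2m^{-2}\le2\tau$. For fixed $v$, the number of rows with this property is binomial with mean at most $2\tau qm=\delta^2m/(200q)$. By Chernoff's bound, it exceeds $\delta^2m/(16q)$ with probability at most $2^{-\delta^2m/(16q)}$. The union over the net has probability at most $1/m$.

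We turn to \eqref{decomp}. Fix $\alpha$ and let
\[
\mathcal X:=\{X:\|X\|_F\le1/\Gamma,\ \|X\|_*\le4/\kappa\}.
\]
The polar of $\mathcal X$ is the convex hull of $\{\|T\|_F\le\Gamma\}\cup\{\|T\|_\op\le\kappa/4\}$. It thus suffices to show that $\inner{T_\alpha(S)}X\le1$ for all $X\in\mathcal X$ and all $S$ with $\#S\ge\delta m$.

Put $Z_i:=H_\alpha(W_i)$ and $\psi(y):=\max\{y-\frac12,0\}$. Since $\psi(y)\le|2y|^L$, (F1) and \eqref{bessel} give
\[
\E\psi(\inner{Z_i}X)\le\big(2L^\ell\sqrt{(2\ell)!}/\Gamma\big)^L=e^{-L}=\delta/8\qquad(X\in\mathcal X).
\]
Define
\[
\Delta:=\sup_{X\in\mathcal X}\frac1m\sum_{i=1}^m\big[\psi(\inner{Z_i}X)-\E\psi(\inner{Z_i}X)\big].
\]
Then $\Delta\ge0$ because $0\in\mathcal X$, and (F2) gives $\E\Delta\le\frac8{\kappa m}\E\|\sum_i\epsilon_iZ_i\|_\op$. Both dimensions of $Z_i$ are at most $n^\ell$. So for a unit vector $u$, \eqref{bessel} gives
\[
\E\|Z_i^Tu\|^2=\sum_j\E\inner{Z_i}{ue_j^T}^2\le(2\ell)!\,n^\ell,
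\]
and the same bound holds for the transpose. By (F3) and \eqref{size},
\[
\E\Delta\le\frac Km\Big(\sqrt{mn^\ell\log m}+n^\ell\log m\Big)\le K\sqrt{n^\ell\log m/m}.
\]
By Markov's inequality, $\Delta\le\delta/8$ outside an event of probability $K\sqrt{n^\ell\log m/(\delta^2m)}$. In that case, for every $X\in\mathcal X$ and every $S$ with $\#S\ge\delta m$,
\[
\frac1{\#S}\sum_{i\in S}\inner{Z_i}X\le\frac12+\frac1{\delta m}\sum_{i=1}^m\psi(\inner{Z_i}X)\le\frac34 .
\]
By \eqref{size}, replacing $W_i$ with $A_i$ changes the left side by at most $Kn^\ell m^{-3}\le1/4$. A union bound over the boundedly many $\alpha$ finishes the argument.
\end{proof}

\section{Approximation guarantees}\label{sec5}

We apply Algorithm 1 to two classes of sets. Section~\ref{sec5.1} treats rational polyhedra given by inequalities. Section~\ref{sec5.2} treats \emph{sparse product sets}
\begin{equation}\label{product}
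C=\{x\in C_1\times\dots\times C_n:\ x\text{ has at most }s\text{ nonzero entries}\},
\end{equation}
where each $C_j$ is a closed interval with rational or infinite endpoints, or an explicit finite set of rationals.

In both cases, for rational data, $\Phi_0$ has an $E$-bounded minimizer over $C$, with $E$ a fixed polynomial in the input length. To see this, take any minimizer and impose all the row inequalities that it satisfies. In case \eqref{product}, also fix its zero coordinates and its coordinates in the finite sets $C_j$. This defines a nonempty rational polyhedron of minimizers inside $C$, and such a polyhedron contains a point of polynomial encoding length \cite[Chapter 10]{Schrijver}. We use this $E$ below, and $z$ denotes an $E$-bounded minimizer.

\subsection{A constant ratio for polyhedral $C$}\label{sec5.1}

\begin{theorem}\label{thm:main}
Fix $q$, $\ell$ and $\varepsilon>0$, and suppose that $\rho_{q,2\ell}<\infty$. There are a constant $K$ and a deterministic algorithm with the following property. Let $\delta\in(0,1)$ be rational and let $A$ be a Gaussian array with $m\le2^n$. With probability at least $1-K\sqrt{n^\ell\log m/(\delta^2m)}$, for all rational $b$ and all nonempty rational polyhedra $C$, the algorithm returns $x\in C$ with
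\[
\Phi_0(x)\le(\rho_{q,2\ell}+\varepsilon)\OPT+\delta m
\]
in time $\exp(K\log^{2\ell+2}(8/\delta))$ times a polynomial in the input length.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:repair}, we can fix $\kappa$ so that every $(2\ell,\kappa)$-matching law gives $\R^q_+$ mass at least $1/(\rho_{q,2\ell}+\varepsilon)$. By Theorem~\ref{thm:regular}, we may assume that $A$ is $(\ell,\kappa,\delta)$-regular.

Run Algorithm 1 with $C'=C$ and $\theta=\theta_0$. Use $U(x,\sigma):=U(V(x))$ if $\Phi_0(x)\ge\delta m$, and $U(x,\sigma):=\emptyset$ otherwise. Return the best point of $C$ among all visited centers $x$ and their roundings $[x]_E$. Here $d\le KL^{2\ell}$ and $J\le K\theta_0^{-2}\log\Lambda\le KL^{2\ell+1}$. The time bound follows from Proposition~\ref{prop:search}.

Consider the node $(x,\sigma)$ that Proposition~\ref{prop:search} provides for $z$. In case (c) the output is optimal. In case (b), Lemma~\ref{lem:crowd}(a) gives $\Phi_0(x)\le\OPT+\delta m$. In case (a) we may assume that $S:=V(x)$ has at least $\delta m$ elements. Put $h:=(z-x)/\|z-x\|$. By Lemma~\ref{lem:dir}, $\nu_{S,h}$ is $(2\ell,\kappa)$-matching. Every $i\in S$ with $A_ih\ge0$ satisfies $A_iz\ge A_ix>b_i$. Therefore
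\[
\OPT=\Phi_0(z)\ge\#S\cdot\nu_{S,h}(\R^q_+)\ge\frac{\Phi_0(x)}{\rho_{q,2\ell}+\varepsilon}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, let $m=\lfloor n^\gamma\rfloor$ with fixed $\gamma>\ell$. With probability $1-o(1)$, the ratio $\rho_{q,2\ell}+\varepsilon$ is attained
\begin{enumerate}[\rm(a)]
\item in polynomial time, with additive term $m\exp(-(\log m)^{1/(2\ell+2)})$;
\item in quasi-polynomial time, with additive term $n^{(\gamma+\ell)/2}\log n$.
\end{enumerate}
In particular, for all $q$ and $\varepsilon>0$ and all sufficiently large $\gamma$, the bound $(2^q+\varepsilon)\OPT+o(m)$ is attained in polynomial time with probability $1-o(1)$.
\end{corollary}
\begin{proof}
In each case, let $1/\delta$ be the least integer for which $\delta m$ does not exceed the stated term. The last assertion follows from Lemma~\ref{lem:cdf}.
\end{proof}

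\subsection{An additive scheme for sparse product sets}\label{sec5.2}

For the sets \eqref{product} we can do more in case (a) of Proposition~\ref{prop:search}. We shall see that, in directions nearly orthogonal to a suitable list, $\Phi_0$ depends essentially only on the distance from $x$. It then suffices to find a point of $C$ that imitates $z$, and dynamic programming does so.

\begin{lemma}\label{lem:dp}
Fix $d$ and a rational $\zeta\in(0,1)$. Given a set \eqref{product}, a rational node $(x,\sigma)$ and a set $U$ of at most $d$ rational vectors of norm at most $1$, one can compute in polynomial time a set $Y\subseteq C$ with the following property. For each $z\in C\cap\B(x,\sigma)$, some $y\in Y$ satisfies
\[
\big|\|y-x\|^2-\|z-x\|^2\big|\le\zeta\sigma^2\qquad\text{and}\qquad|\inner u{y-z}|\le\zeta\sigma\quad(u\in U).
\]
\end{lemma}
\begin{proof}
Put $\omega:=\zeta/(3n)$. Let $N_j\subseteq C_j\cap[x_j-\sigma,x_j+\sigma]$ be a rational $\omega\sigma$-net of this set, of polynomial size, that contains $0$ if the set does. To a value $y_j$ attach the vector
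\[
f_j(y_j):=\Big(\frac{(y_j-x_j)^2}{\sigma^2},\ \Big(\frac{u_j(y_j-x_j)}\sigma\Big)_{u\in U}\Big),
\]
whose entries lie in $[-1,1]$. Let $\tilde f_j$ be $f_j$ rounded down to multiples of $\omega$. For $p=1,\dots,n$, extend the stored prefixes by all values in $N_p$. Keep one prefix for each attained pair consisting of $\sum_{j\le p}\tilde f_j(y_j)$ and the number of nonzero entries. There are polynomially many such pairs. Let $Y$ consist of the final vectors with at most $s$ nonzero entries.

Given $z$, move each coordinate to a nearest point of $N_j$. This creates no new nonzero entry and changes each entry of $\sum_jf_j$ by at most $2n\omega$. The stored vector with the same pair lies in $Y$, and it differs by at most a further $n\omega$.
\end{proof}

\begin{theorem}\label{thm:ptas}
Fix $q$ and $\varepsilon\in(0,1)$. There are $\gamma_0$ and a deterministic polynomial-time algorithm with the following property. Let $A$ be a Gaussian array with $n^{\gamma_0}\le m\le2^n$. With probability $1-o(1)$, for all rational $b$ and all nonempty sets \eqref{product}, the algorithm returns $y\in C$ with $\Phi_0(y)\le\OPT+\varepsilon m$.
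\end{theorem}
\begin{proof}
Take a rational $\eta\in(0,\varepsilon/7]$, and take $\ell$ and $\kappa$ from Lemma~\ref{lem:cdf} for accuracy $\eta$. Partition $\R$ at rational points into $w$ intervals, each of probability at most $\eta/q$ under $N(0,\varsigma^2)$ for every $\varsigma\in[1/4,2]$. Put $\delta:=\eta/w^q$ and $\gamma_0:=\ell+1$. By Theorem~\ref{thm:regular}, we may assume that $A$ is $(\ell,\kappa,\delta)$-regular.

At a node $(x,\sigma)$, put $c_i:=(b_i-A_ix)/\sigma$. Divide the indices into $w^q$ cells according to the intervals containing the coordinates of $c_i$. Let $U(x,\sigma)$ be the union of the sets $U(S)$ over the cells with $\#S\ge\delta m$. Run Algorithm 1 with $C'=\R^n$ and $\theta=\theta_0/4$. At each node compute the set $Y$ of Lemma~\ref{lem:dp} for $U(x,\sigma)$, with $\zeta:=\min\{\theta_0/16,\eta/(2q)\}$. Return the best point of $C$ among these sets and the points $[x]_E$. Since $\delta$, $\theta$, $d$ and $J$ are constants, the time is polynomial.

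Fix a node and put $F(\varsigma):=\sum_i\PP(\varsigma G>c_i)$. We claim that
\begin{equation}\label{radial}
|\Phi_0(x+\varsigma\sigma h)-F(\varsigma)|\le3\eta m
\end{equation}
whenever $\varsigma\in[1/4,2]$, $\|h\|=1$ and $|\inner uh|\le\theta_0$ for all $u\in U(x,\sigma)$. The point $x+\varsigma\sigma h$ violates constraint $i$ exactly when $\varsigma A_ih>c_i$. Let $S$ be a cell with $\#S\ge\delta m$, and let $c^-\le c^+$ be the corners of its box. By Lemmas~\ref{lem:dir} and \ref{lem:cdf}, the violated fraction of $S$ lies between $\PP(\varsigma G>c^+)-\eta$ and $\PP(\varsigma G>c^-)+\eta$. These two probabilities differ by at most $\eta$, and they enclose $\PP(\varsigma G>c_i)$ for each $i\in S$. So $S$ contributes an error of at most $2\eta\,\#S$. The other cells contain at most $\eta m$ indices in total, which proves \eqref{radial}.

We also need that $F$ is $qm$-Lipschitz on $[1/4,2]$. Each of its terms is a product of $q$ factors $\PP(\varsigma G_r>c_{ir})$, and the derivative of each factor has absolute value at most $1/(\varsigma\sqrt{2\pi e})\le1$.

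Now take the node that Proposition~\ref{prop:search} provides for $z$, and the point $y\in Y$ that Lemma~\ref{lem:dp} provides. In case (c) the output is optimal. In case (b) we have $y\in\B(x,2\sigma)$, so $\Phi_0(y)\le\OPT+\delta m$. In case (a), put $\varsigma_z:=\|z-x\|/\sigma\in[1/2,1]$ and $\varsigma_y:=\|y-x\|/\sigma$. Then $|\varsigma_y-\varsigma_z|\le2\zeta\le1/8$, and for $u\in U(x,\sigma)$,
\[
|\inner u{y-x}|\le\frac{\theta_0}4\|z-x\|+\zeta\sigma\le\Big(\frac{\theta_0}3+\frac{\theta_0}6\Big)\|y-x\| .
\]
Thus \eqref{radial} applies to both $y$ and $z$. Hence $\Phi_0(y)\le\Phi_0(z)+6\eta m+2\zeta qm\le\OPT+\varepsilon m$.
\end{proof}

If $C=\R^n$ and no row vanishes, then $m-\OPT\ge m/2$, as one sees by moving far along a generic line in the better of its two directions. In this case Theorem~\ref{thm:ptas} finds a feasible subsystem of at least $1-2\varepsilon$ times the maximum size.

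\section{Lower bounds}\label{sec6}

We prove two lower bounds. The first applies to all randomized polynomial-time algorithms and uses the freedom to choose $C$. The second applies to restricted classes of algorithms, holds for $C=\R^n$, and depends on the density. Both use the following fact. In this section, ``rounding'' means rounding the entries of $A$ to multiples of $m^{-3}$.

\begin{lemma}\label{lem:vc}
Let the pairs $(A_i,b_i)$ be i.i.d., with $A_i$ standard Gaussian and independent of $b_i$, and take $G$ independent of $b_1$. If $m/n\to\infty$, then $\sup_x|\Phi_0(x)/m-\PP(\|x\|G>b_1)|\to0$ in probability, with or without rounding.
\end{lemma}
\begin{proof}
Each set $\{(A_1,b_1):A_1x>b_1\}$ is an intersection of $q$ halfspaces in $\R^{q(n+1)}$. These sets form a class of VC dimension at most $Kn$, so their empirical frequencies deviate uniformly from their probabilities by at most $K\sqrt{n/m}$ in expectation \cite[Section 8.3]{Vershynin}. The vector $A_1x$ has the law of $\|x\|G$. Rounding moves each of its coordinates by at most $\sqrt n\,m^{-3}\|x\|$, so it changes the probability by at most $q\sqrt n\,m^{-3}$.
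\end{proof}

\subsection{Hardness of ratios below $2^q$}

The reduction below passes through maximization of the norm over a polytope. That problem is known to be hard to approximate \cite{BR,Brieden}, and we include a short proof of the gap that we need.

\begin{theorem}\label{thm:np}
Fix $q$, $\gamma>1$ and $1\le\rho<2^q$, and let $m=\lfloor n^\gamma\rfloor$. Suppose that a randomized polynomial-time algorithm, for every rational $b$ and every nonempty rational polytope $C$, returns $x\in C$ with $\Phi_0(x)\le\rho\,\OPT+o(m)$, with probability at least $2/3$ over its coins and a rounded Gaussian array. Then ${\rm NP}\subseteq{\rm BPP}$.
\end{theorem}
\begin{proof}
An instance of label cover consists of a bipartite graph that is regular on each side, a label set for each side, and a map $g_{uv}$ from left labels to right labels for each edge $uv$. A labeling satisfies $uv$ if $g_{uv}$ sends the label of $u$ to that of $v$. For each $s>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $s$ can, with label sets of constant size \cite{ALMSS,Raz,Feige}.

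Let the graph have $N$ vertices. Give each vertex $u$ a block $x_u$ of variables indexed by its labels. Define $C$ by $x_u\ge0$ and $\inner{\one}{x_u}\le1$ for all vertices, together with
\[
x_v(l)=\sum_{l':\,g_{uv}(l')=l}x_u(l')\qquad\text{for all edges }uv\text{ and right labels }l .
\]
This polytope contains $0$. A labeling that satisfies all edges gives a point of $C$ with $\|x\|^2=N$.

Conversely, given $x\in C$, label the vertices independently, so that $u$ receives each label $l$ with probability at least $x_u(l)$. An edge $uv$ is then satisfied with probability at least $\|x_v\|^2$, and $\|x_v\|^2\ge\|x_u\|^2$. If at most a fraction $s$ of the edges can be satisfied, averaging over the edges and using regularity gives $\|x\|^2\le sN$ throughout $C$.

Choose a rational $t$ with $s^{1/4}\le t/\sqrt N\le2s^{1/4}$, and set $b_i:=-t\one$. Draw a rounded Gaussian array; this can be done in polynomial time up to negligible error in total variation. By Lemma~\ref{lem:vc}, with probability $1-o(1)$ the two cases give, respectively,
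\[
\OPT/m\le\PP(G>-2s^{1/4}\one)+o(1)\qquad\text{and}\qquad\OPT/m\ge\PP(G>-s^{-1/4}\one)-o(1).
\]
As $s\to0$, these probabilities tend to $2^{-q}$ and $1$. For a small fixed $s$ their ratio exceeds $\rho$, so evaluating $\Phi_0$ at the output of the algorithm separates the two cases.
\end{proof}

The same gap shows that Theorem~\ref{thm:ptas} does not extend to all polytopes unless ${\rm NP}\subseteq{\rm BPP}$.

\subsection{Low-degree and statistical query lower bounds}

A function of $m$ constraints has \emph{degree at most $D$} if it is a sum of square-integrable functions that each depend on at most $D$ of the pairs $(A_i,b_i)$. In the setting below, this includes all polynomials of degree $D$ in the data. A statistical query algorithm accesses the law of one constraint through the oracle ${\rm VSTAT}(m)$ \cite{FGRVX}. Given a $[0,1]$-valued function with mean $p$, this oracle returns some number within $\max\{1/m,\sqrt{p(1-p)/m}\}$ of $p$.

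We use the hidden-direction method of \cite{DKS} and a moment calculation in the style of \cite{BBHLS}. The part specific to our problem is the construction of the gap. It uses one group of constraints that short vectors violate and a second group that penalizes long vectors.

\begin{theorem}\label{thm:lower}
Fix $q$, $k$, $1\le\rho<\rho_{q,k}$ and $1<\gamma<(k+1)/2$, and let $m=\lfloor n^\gamma\rfloor$. There are constants $\eta,c,\beta>0$ and laws $Q$ and $P_h$, $\|h\|=1$, for one constraint $(A_1,b_1)$, under each of which $A_1$ is standard Gaussian, such that the following hold. Write $\mathbf Q:=Q^{\otimes m}$ and $\mathbf P:=\E_hP_h^{\otimes m}$, with $h$ uniform on the sphere, and let $C=\R^n$.
\begin{enumerate}[\rm(a)]
\item With probability $1-o(1)$, $\OPT\le\eta m$ under $\mathbf P$, and $\OPT\ge(\rho\eta+c)m$ under $\mathbf Q$.
\item Uniformly over $f$ of degree at most $n^\beta$, $|\E_{\mathbf P}f-\E_{\mathbf Q}f|\le o(1)\sqrt{\Var_{\mathbf Q}f}$.
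\item Suppose an algorithm makes at most $\exp(n^\beta)$ adaptive queries, each answered by its mean under $Q$. With probability $1-o(1)$ over $h$ and the coins of the algorithm, all the answers are valid ${\rm VSTAT}(m)$ answers for $P_h$.
\end{enumerate}
The three statements remain true after rounding.
\end{theorem}
\begin{proof}
Put $\pi:=\pi_{q,k}$, and choose $\varepsilon>0$ with $\rho(\pi+4\varepsilon)<1-2\varepsilon$.

\emph{A matching law.} Take a $k$-matching law whose mass on $\R^q_+$ is less than $\pi+\varepsilon$. For a small rational $\omega>0$, the same is true of its mass on the closed set $\{y\ge-\omega\one\}$. Condition the law on a large ball and convolve it with the uniform law on a small cube. As the ball grows and the cube shrinks, the result converges to the original law weakly and in all moments up to order $k$. Lemma~\ref{lem:repair} therefore gives a $k$-matching law $\nu$ with a bounded, compactly supported density and
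\[
\nu\{y>-\omega\one\}\le\pi+2\varepsilon .
\]
Let $\mathcal N:=N(0,I_q)$. Choose $w\in(0,1)$ with $w\nu\le\mathcal N$, and a rational $u>0$ such that $\nu$ is supported in $[-u,u]^q$.

\emph{The instances.} Choose $\varsigma>0$ with $\PP(\varsigma G>-\omega\one)\ge1-\varepsilon$. Write $w=w_1+w_2$ with $w_1,w_2>0$ and $w_2\,\PP(\varsigma G>u\one)\ge w_1$, and put $w_3:=1-w$. Define
\[
\nu_1=\nu_2:=\nu,\qquad\nu_3:=(\mathcal N-w\nu)/w_3,\qquad t_1:=-\omega,\qquad t_2:=u .
\]
Choose a rational $t_3>u$ with $\nu_3\{y>t_3\one\}\le\varepsilon w_1$. Each $\nu_j$ is $k$-matching and has a bounded density $f_j$ with respect to $\mathcal N$. Moreover $\sum_jw_jf_j=1$.

Under $Q$, let $A_1$ be standard Gaussian and, independently, let $b_1=t_j\one$ with probability $w_j$. Let $P_h$ have density $R_h(A_1,t_j\one):=f_j(A_1h)$ with respect to $Q$. Since $\sum_jw_jf_j=1$, the matrix $A_1$ is standard Gaussian under $P_h$. Given $b_1=t_j\one$, the vector $A_1h$ has law $\nu_j$.

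\emph{Proof of (a).} Under $P_h$, the point $h$ violates a constraint with probability at most $w_1(\pi+2\varepsilon)+0+\varepsilon w_1$. Rounding changes this by $o(1)$, because the $\nu_j$ have bounded densities. Under $Q$, every $x$ violates a constraint with probability at least $w_1(1-\varepsilon)$. The first group ensures this when $\|x\|\le\varsigma$, and the second when $\|x\|\ge\varsigma$. Put $\eta:=w_1(\pi+4\varepsilon)$ and $c:=\varepsilon w_1$, so that $\rho\eta+c<w_1(1-\varepsilon)$. The law of large numbers and Lemma~\ref{lem:vc} give (a).

\emph{A correlation bound.} Put $\chi(h,h'):=\E_Q[(R_h-1)(R_{h'}-1)]$. The Gaussian vectors $A_1h$ and $A_1h'$ have correlation $\inner h{h'}$. Expanding the $f_j$ in orthonormal Hermite polynomials gives
\[
|\chi(h,h')|=\Big|\sum_jw_j\sum_{|\alpha|>k}\widehat f_j(\alpha)^2\inner h{h'}^{|\alpha|}\Big|\le K|\inner h{h'}|^{k+1}.
\]
For independent uniform $h,h'$ and integers $p\ge1$, we have $\E\inner h{h'}^{2p}\le(2p-1)!!/n^p\le(p/n)^p$. Hence $\E|\inner h{h'}|^p\le(p/n)^{p/2}$. Put $g:=(k+1)/2-\gamma$ and $\beta:=g/(k+1)$. For integers $1\le t\le n^\beta$, it follows that
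\begin{equation}\label{chi}
\E|\chi|^t\le\big(K(t/n)^{(k+1)/2}\big)^t\le(\xi/m)^t,\qquad\text{where }\xi:=Kn^{-g/2}\to0 .
\end{equation}

\emph{Proof of (b).} We have
\[
\frac{d\mathbf P}{d\mathbf Q}=\sum_{I\subseteq\{1,\dots,m\}}\E_h\prod_{i\in I}\big(R_h(A_i,b_i)-1\big).
\]
The terms are orthogonal in $L^2(\mathbf Q)$, with squared norms $\E\chi^{\#I}$. Those with $\#I>n^\beta$ are orthogonal to $f$. By the Cauchy--Schwarz inequality and \eqref{chi},
\[
(\E_{\mathbf P}f-\E_{\mathbf Q}f)^2\le\Var_{\mathbf Q}f\sum_{1\le t\le n^\beta}\binom mt(\xi/m)^t\le(e^\xi-1)\Var_{\mathbf Q}f .
\]

\emph{Proof of (c).} Fix the coins. The list of queries then does not depend on $h$. For a query $\phi$, let $p_0$ and $p$ be its means under $Q$ and $P_h$, and put
\[
\Delta_h:=p-p_0=\E_Q[(\phi-p_0)(R_h-1)].
\]
Let $t$ be the largest even integer not exceeding $n^\beta$. The Cauchy--Schwarz inequality in $L^2(Q^{\otimes t})$ gives
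\[
\E_h\Delta_h^t\le(\Var_Q\phi)^{t/2}(\E\chi^t)^{1/2}\le\big(p_0(1-p_0)\xi/m\big)^{t/2}.
\]
So $2m\Delta_h^2\le p_0(1-p_0)$ outside a set of $h$ of probability $(2\xi)^{t/2}$. This inequality makes $p_0$ a valid answer. Indeed, if $|\Delta_h|>1/m$, then
\[
2m\Delta_h^2\le p(1-p)+|\Delta_h|\le p(1-p)+m\Delta_h^2,
\]
so that $\Delta_h^2\le p(1-p)/m$. Since $\exp(n^\beta)(2\xi)^{t/2}\to0$, a union bound gives (c).

Finally, rounding acts on each constraint separately, so it preserves (b) and (c).
\end{proof}

By (a), any algorithm that guarantees $\rho\,\OPT+o(m)$ distinguishes $\mathbf P$ from $\mathbf Q$. By (b) and (c), low-degree tests and statistical queries do not. We summarize this by calling the ratio $\rho$ \emph{hard in these two models}. Taking $\rho=1$ and $k>2\gamma$ shows that a constant additive gap is hard in this sense at every fixed $\gamma>1$. This is evidence that the exponent $\gamma_0$ in Theorem~\ref{thm:ptas} must grow as $\varepsilon\to0$.

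For every $q$ with $\rho_{q,2\ell}<\infty$, Corollary~\ref{cor:main} and Theorem~\ref{thm:lower} meet when $\ell<\gamma<\ell+\frac12$. For halfspaces they meet at every $\gamma>2$ other than the even integers.

\begin{corollary}[Thresholds for halfspaces]\label{cor:stair}
Let $q=1$ and $m=\lfloor n^\gamma\rfloor$, where $\gamma>1$ and $2j<\gamma<2j+2$ for an integer $j\ge0$. Put
\[
\rho(\gamma):=\frac2{1-(2j)!!/(2j+1)!!},
\]
with $\rho(\gamma)=\infty$ when $j=0$.
\begin{enumerate}[\rm(a)]
\item Let $j\ge1$ and $\varepsilon>0$. With probability $1-o(1)$ over a Gaussian array, a polynomial-time algorithm finds $x\in C$ with $\Phi_0(x)\le(\rho(\gamma)+\varepsilon)\OPT+o(m)$, for all rational $b$ and all nonempty rational polyhedra $C$.
\item Every constant ratio $1\le\rho<\rho(\gamma)$ is hard in the low-degree and statistical query models, already for $C=\R^n$.
\end{enumerate}
\end{corollary}
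\begin{proof}
Proposition~\ref{prop:values} gives $\rho(\gamma)=\rho_{1,4j}=\rho_{1,4j+3}$. Apply Corollary~\ref{cor:main} with $\ell=2j$ and Theorem~\ref{thm:lower} with $k=4j+3$.
\end{proof}

\end{document}
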